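\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{palatino}
\usepackage[english]{babel}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{Sharp thresholds for a Fragile multi-CPR Game\\ with network effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a Fragile multi-CPR Game, players with prospect-theoretic preferences divide their endowments among common-pool resources that may fail when overused. Pelekis et al.\ proved that a Generalized Nash equilibrium exists when effective rates of return are decreasing and concave, and conjectured that there are finitely many. For a single resource, the equilibrium is known to exist and be unique for increasing concave rates of return as well. We determine how far this carries over to several resources. Consider all games with smooth concave rates of return, smooth increasing convex failure probabilities vanishing at zero, and sensitivity exponents at most $\alpha$. Every such game has an equilibrium in pure strategies if and only if $\alpha\le 1/2$, and every such game has a unique one if and only if $\alpha\le 1/3$. Above $1/2$, existence fails with two players and two resources. Above $1/3$, there are large games with unequal exponents whose equilibria contain a topological cube of any prescribed dimension. For network effects of order at most $\beta\in[0,1]$, a concavity condition modelled on the rate $s^{\beta}$, the two thresholds are $1/(1+\beta)$ and $1/(1+2\beta)$.
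\end{abstract}

\section{Prologue, related work and main results}

A common-pool resource (CPR) is called fragile when its probability of collapse grows with the amount invested in it. Hota, Garg and Sundaram~\cite{HGS} introduced a game in which players with prospect-theoretic preferences~\cite{KT} share one such resource. They treat two kinds of CPR. In the first, such as a fishery, the rate of return falls with use. In the second, such as a file sharing platform, it rises with use, and the CPR is said to exhibit \emph{network effects}. In both cases the game has exactly one Nash equilibrium.

Pelekis, Promponas, Alvarado, Tsiropoulou and Papavassiliou~\cite{PPATP} extended the game to several CPRs, under a monotonicity hypothesis that leaves out network effects. They proved that equilibria exist and, if there are at least as many players as CPRs, form a null set. The theory for one CPR suggests that monotonicity is only a convenience. In this article we show that it cannot be dropped, and we find the exact extent to which it can be relaxed. Existence and uniqueness turn out to break down at different points. We recall the game and the known results in Subsection~\ref{sub:game}, and state our results in Subsection~\ref{sub:results}.

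\subsection{Fragile multi-CPR game}\label{sub:game}

Write $[n]=\{1,\ldots,n\}$. There are $n$ players and $m$ CPRs. Player $i$ has a \emph{sensitivity exponent} $a_i\in(0,1]$ and a \emph{loss aversion index} $k_i>0$, and she picks a vector $\xb_i=(x_{i1},\ldots,x_{im})$ from
\[
C_m=\Big\{\zb\in[0,1]^m:\sum_{j\in[m]}z_j\le1\Big\}\,.
\]
The \emph{load} of the $j$-th CPR is $s_j=\sum_i x_{ij}$, and $y_{ij}=s_j-x_{ij}$ is the part of it that comes from the players other than $i$. At load $s$ this CPR fails with probability $p_j(s)$, in which case the investments in it are lost. Otherwise it pays a net return of $r_j(s)>0$ per unit invested; in the notation of~\cite{PPATP}, $r_j=\mathcal{R}_j-1$. Throughout, $r_j$ and $p_j$ are continuous, $p_j(0)=0$, and $p_j(s)=1$ for $s\ge1$, so it suffices to specify both functions on $[0,1]$. The utility of player $i$ is
\[
\mV_i(\xb_i;\xb_{-i})=\sum_{j\in[m]}x_{ij}^{a_i}\,\mF_{ij}(s_j)\,,\quad\text{where}\quad
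\mF_{ij}(s)=r_j(s)^{a_i}\big(1-p_j(s)\big)-k_i\,p_j(s)
\]
is her \emph{effective rate of return} from the $j$-th CPR. In all games considered below, $\mF_{ij}$ has a single zero $\omega_{ij}$ (see Lemma~\ref{lem:F}). The solution concept of~\cite{PPATP} is the following.

\begin{definition}[GNE]
A profile $\xb=(\xb_1,\ldots,\xb_n)$ is a \emph{Generalized Nash equilibrium} if each $\xb_i$ maximizes $\mV_i(\,\cdot\,;\xb_{-i})$ over the set
\[
\vartheta_i(\xb_{-i})=\big\{\zb\in C_m: z_j\le\max\{\omega_{ij}-y_{ij},0\}\text{ for all }j\in[m]\big\}\,.
\]
The set of GNEs of a game $G$ is denoted $\mN(G)$, and the set of their load vectors $(s_1,\ldots,s_m)$ is denoted $W(G)$.
\end{definition}

We will see in Lemma~\ref{lem:gne} that the GNEs are exactly the pure Nash equilibria. For one CPR the following is known; see also~\cite[Proposition~1]{HS}, with zero tax rate.

\begin{theorem}[\cite{HGS}]\label{thm:HGS}
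Let $m=1$. Suppose that, on $[0,1]$, the functions $p_1$ and $r_1$ are continuously differentiable, $p_1$ is convex and strictly increasing, and $r_1$ is concave and strictly monotone. Then the game has exactly one pure Nash equilibrium.
\end{theorem}

For several CPRs, the main results of Pelekis et al.\ are as follows.

\begin{theorem}[{\cite[Theorems~2 and~4]{PPATP}}]\label{thm:PPATP}
Suppose that $\mF_{ij}'<0$ and $\mF_{ij}''<0$ on $(0,1)$, for all $i$ and $j$. Then $\mN(G)$ is non-empty. If $m\le n$, it has Lebesgue measure zero.
\end{theorem}

Under the same hypothesis, Conjectures~1--3 of~\cite{PPATP} assert that $\mN(G)$ is finite, that $W(G)$ is finite, and that $|\mN(G)|=1$ when $n\ge m$.

\subsection{Fragile multi-CPR game with network effects}\label{sub:results}

We measure the strength of network effects by a parameter $\beta\in[0,1]$.

\begin{assumption}[Network effects of order at most $\beta$]\label{ass}
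Each $j\in[m]$ satisfies at least one of the following conditions.
\begin{enumerate}
\item For all $i\in[n]$ we have $\mF_{ij}'<0$ and $\mF_{ij}''<0$ on $(0,1)$.
\item On $[0,1]$, the functions $p_j$ and $r_j$ are of class $C^2$, $p_j$ is convex and strictly increasing, $r_j$ is concave, and
\begin{equation}\label{eq:order}
\beta\, r_j\, r_j''+(1-\beta)\,(r_j')^2\le 0\quad\text{at every point where }r_j'>0\,.
\end{equation}
\end{enumerate}
\end{assumption}

The first condition is the hypothesis of Theorem~\ref{thm:PPATP}. For $\beta=0$, inequality~\eqref{eq:order} says that $r_j$ is non-increasing. For $\beta>0$ it says that $r_j^{1/\beta}$ is concave where $r_j$ increases; the basic example is $r_j(s)=\rho\,(s+\delta)^\beta$ with $\rho,\delta>0$. For $\beta=1$ it follows from concavity, so all $C^2$ resources from Theorem~\ref{thm:HGS} are allowed.

Our first two results locate the threshold for existence.

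\begin{theorem}\label{thm:exist}
A game that satisfies Assumption~\ref{ass}, and in which $(1+\beta)a_i\le1$ for all $i$, has a GNE.
\end{theorem}

\begin{theorem}\label{thm:none}
Let $a,\beta\in(0,1]$ satisfy $(1+\beta)a>1$, and let $n,m\ge2$. There is a game with $n$ players and $m$ CPRs that satisfies Assumption~\ref{ass}, has $a_i=a$ for all $i$, and has no GNE.
\end{theorem}

The threshold for uniqueness is strictly lower as soon as $\beta>0$. The next two theorems are our main results.

\begin{theorem}\label{thm:unique}
A game that satisfies Assumption~\ref{ass}, and in which $(1+2\beta)a_i\le1$ for all $i$, has exactly one GNE.
\end{theorem}

\begin{theorem}\label{thm:many}
Let $\alpha,\beta\in(0,1]$ satisfy $(1+2\beta)\alpha>1$, and let $d$ be a positive integer. For some $n\ge m$ there is a game $G$ with $n$ players and $m$ CPRs that satisfies Assumption~\ref{ass}, has $a_i<\alpha$ for all $i$, and is such that both $\mN(G)$ and $W(G)$ contain a homeomorphic copy of $[0,1]^d$.
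\end{theorem}

The games that we construct for Theorem~\ref{thm:many} have many players and many CPRs. Their exponents can be taken arbitrarily close to each other, but they are not all equal. Together, the four theorems give the following classification.

\begin{corollary}\label{cor}
For $\alpha\in(0,1]$ and $\beta\in[0,1]$, let $\mG(\alpha,\beta)$ be the class of games, of any size, that satisfy Assumption~\ref{ass} and have all exponents at most $\alpha$.
\begin{enumerate}
\item Every game in $\mG(\alpha,\beta)$ has a GNE if and only if $\alpha\le\frac{1}{1+\beta}$.
\item Every game in $\mG(\alpha,\beta)$ has at most finitely many GNEs if and only if $\alpha\le\frac1{1+2\beta}$, and in that case every game in the class has exactly one.
\end{enumerate}
\end{corollary}

For general concave rates of return the thresholds are thus $1/2$ and $1/3$, whereas Theorem~\ref{thm:HGS} needs no restriction on the exponents. For $\alpha=0.88$, the exponent estimated in~\cite{TK}, existence is guaranteed precisely when $\beta\le3/22$, and uniqueness precisely when $\beta\le 3/44$.

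The case $\beta=0$ of Theorem~\ref{thm:unique} implies Conjectures~1--3 of~\cite{PPATP}. That case needs little beyond the uniqueness argument of Orda, Rom and Shimkin~\cite{ORS} for routing on parallel links, and we make no claim of novelty for it. Our contribution concerns $\beta>0$, where the monotonicity on which their argument rests is lost.

Let us mention some further related work. Hota and Sundaram~\cite{HS} showed that network effects can make the load of a single taxed CPR discontinuous in the tax rate. Allen, Arkolakis and Li~\cite{AAL} give sharp conditions for uniqueness in spatial models with spillovers, in terms of bounds on the absolute values of elasticities. Our condition also comes from an elasticity bound, but a one-sided one, since the reaction of a player to a load near $\omega_{ij}$ can be arbitrarily strong. Ghosh~\cite{Ghosh} uses the multipliers of budget constraints to prove convergence of best response dynamics in several other games in which a budget is split among resources.

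\subsection{Brief outline of the proofs of main results}

When $(1+\beta)a_i\le 1$, the utility from each CPR is concave for as long as it increases. Best responses are then unique, and Theorem~\ref{thm:exist} follows from Brouwer's theorem, as in~\cite{HGS}. Beyond this threshold a player may jump in or out of a CPR. In the game of Theorem~\ref{thm:none}, a bold player enters a CPR only if some very loss averse players are there, and they leave when she enters.

The second threshold has a different source. Suppose that some investment is added to a CPR with return close to $s^\beta$ and negligible risk, which is shared by many small players of exponent $a$. If the marginal value of their endowments stays fixed, then to first order they follow with
\begin{equation}\label{eq:c}
c(a)=\frac{\beta a}{1-a-\beta a}
\end{equation}
times the added amount. We have $c(a)>1$ exactly when $\frac1{1+2\beta}<a<\frac1{1+\beta}$. For Theorem~\ref{thm:many} we place two such amplifiers in a cycle, close the cycle with a third kind of CPR on which one group crowds out another, and choose the failure probability of the third kind so that the cycle balances along a whole curve.

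For Theorem~\ref{thm:unique} we compare two equilibria. As in~\cite{ORS}, we sort the players by their multipliers and the CPRs by their loads. In place of monotonicity we show that, unless her multiplier falls, a player's investment grows at most like the square root of a growing load. Summing over the CPRs then shows that the Hellinger distance between the two load vectors is zero.

\subsection{Organization}

Section~\ref{sec:concave} contains the estimates on marginal utilities. In Section~\ref{sec:br} we characterize best responses and deduce Theorem~\ref{thm:exist}. Theorems~\ref{thm:none} and~\ref{thm:unique} are proved in Sections~\ref{sec:none} and~\ref{sec:unique}. In Section~\ref{sec:aux} we solve an auxiliary system of equations, and in Section~\ref{sec:many} we turn its solutions into the equilibria of Theorem~\ref{thm:many}. Section~\ref{sec:end} lists some open problems.

\section{Concavity of utility function}\label{sec:concave}

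In this section Assumption~\ref{ass} is in force. We fix $i$ and $j$, drop them from the notation, and set $b=\beta a$.

\begin{lemma}\label{lem:F}
There is $\omega\in(0,1)$ such that $\mF>0$ on $[0,\omega)$ and $\mF<0$ on $(\omega,\infty)$. The function $\eta=\mF'/\mF$ satisfies $\eta'<0$ on $(0,\omega)$. If $\eta(s)>0$ for some $s\in(0,\omega)$, then $b>0$,
\[
\eta'(s)\le-\eta(s)^2/b\quad\text{ and }\quad s\,\eta(s)<b\,.
\]
\end{lemma}
\begin{proof}
We have $\mF(0)>0$ and $\mF=-k$ on $[1,\infty)$. Under the first condition of Assumption~\ref{ass} the lemma is immediate, because $\eta<0$ and $\eta'=\mF''/\mF-\eta^2$.

Assume the second condition. On $[0,1)$ put $g=r^a$, $q=p/(1-p)$ and $H=g-kq$, so that $\mF=(1-p)H$. The function $g$ is concave and positive, while $q$ is convex and increases from $0$ to $\infty$. Hence $H$ is concave and changes sign exactly once, which gives $\omega$. On $(0,\omega)$ we have
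\[
\eta=\frac{H'}{H}-\frac{p'}{1-p}\,.
\]
The function $p'/(1-p)$ is positive and has a positive derivative. Therefore $\eta<H'/H$ and $\eta'<(H'/H)'\le0$.

Now let $\eta(s)>0$. At the point $s$ we have $0<H'\le g'$, and so $r'>0$. Inequality~\eqref{eq:order} then forces $\beta>0$, and it can be rewritten as $g''\le-(1/b-1)(g')^2/g$. Since $sq'\ge q$ and $sg'\le g$, we have $gq'\ge g'q$, which is equivalent to $H'/H\le g'/g$. As $b\le1$, it follows that
\[
H''\le g''\le-\Big(\frac1b-1\Big)\frac{(g')^2}{g}\le-\Big(\frac1b-1\Big)\frac{(H')^2}{H}\,.
\]
Thus $\eta'\le(H'/H)'\le-(H'/H)^2/b\le-\eta^2/b$. Since $\eta$ is decreasing, this argument applies on all of $(0,s]$ and gives $(1/\eta)'\ge1/b$ there. As $\eta(0)$ is finite and positive, we get $1/\eta(s)>s/b$.
\end{proof}

The \emph{marginal utility} of a player who holds $x$ out of a load $s$ is
\[
\mu(x,s)=x^{a-1}\big(a\mF(s)+x\mF'(s)\big)\,,\qquad (x,s)\in\mD:=\{(x,s):0<x\le s<\omega\}\,.
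\]
Write $t=x\,\eta(s)$. Differentiation gives
\begin{equation}\label{eq:partials}
x\,\partial_x\mu=-x^{a-1}\mF\cdot a(1-a-t)\qquad\text{and}\qquad\partial_s\mu=\eta\mu+x^a\mF\eta'\,.
\end{equation}
Since $\mu=x^{a-1}\mF\cdot(a+t)$, Lemma~\ref{lem:F} yields the following two facts on $\mD$:
\begin{align}
&\text{if }\eta\le0\text{ and }\mu\ge0,\text{ then }\ \partial_s\mu<0\,;\label{eq:neg}\\
&\text{if }\eta>0,\text{ then }\ 0<t<b\ \text{ and }\ \partial_s\mu\le x^{a-1}\mF\,\eta\cdot\big(a-(1/b-1)t\big)\,.\label{eq:pos}
\end{align}
We will use the next observation twice.

\begin{lemma}\label{lem:calc}
Let $\phi$ be differentiable on $[\tau_0,\tau_1]$, where $\tau_0<\tau_1$, and suppose that $\phi'<0$ wherever $\phi\ge0$. If $\phi(\tau_1)\ge0$, then $\phi(\tau_0)>\phi(\tau_1)$.
\end{lemma}
\begin{proof}
The maximum of $\phi$ is non-negative, so $\phi'<0$ at every maximizer. Hence $\tau_0$ is the only maximizer.
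\end{proof}

\begin{lemma}\label{lem:concave}
Suppose that $a+b\le1$.
\begin{enumerate}
\item If $a=1$, then $\mF'<0$ on $(0,\omega)$.
\item We have $\partial_x\mu<0$ on $\mD$.
\item If $y\ge0$, $0<x<x'<\omega-y$ and $\mu(x',x'+y)\ge0$, then $\mu(x,x+y)>\mu(x',x'+y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $a=1$ then $b=0$. By Lemma~\ref{lem:F}, $\eta$ is then non-positive and strictly decreasing on $(0,\omega)$, hence negative. This proves the first statement. For the second we need $t<1-a$. If $\eta>0$, this follows from $t<b$. If $\eta\le0$, then $t\le0\le1-a$, and one of these inequalities is strict by the first statement.

For the third statement, by Lemma~\ref{lem:calc}, it is enough to show that $\partial_x\mu+\partial_s\mu<0$ wherever $\mu\ge0$. If $\eta\le0$, this follows from~\eqref{eq:neg}. If $\eta>0$, then $0<b\le1-a$, and so $1/b-1\ge a/(1-a)$. By~\eqref{eq:partials} and~\eqref{eq:pos},
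\[
\frac{x(\partial_x\mu+\partial_s\mu)}{x^{a-1}\mF}\le-a(1-a)+2at-\frac{a}{1-a}\,t^2=-\frac{a}{1-a}\,(1-a-t)^2<0\,.\qedhere
\]
\end{proof}

The stronger hypothesis of Theorem~\ref{thm:unique} enters only through the following lemma.

\begin{lemma}\label{lem:sqrt}
Suppose that $a+2b\le1$. Let $(x,s),(x',s')\in\mD$ satisfy $s\le s'$ and $0\le\mu(x,s)\le\mu(x',s')$. Then $x'\le x\sqrt{s'/s}$.
\end{lemma}
\begin{proof}
We first show that, at every point of $\mD$ where $\mu\ge0$,
\begin{equation}\label{eq:half}
s\,\partial_s\mu\le-\tfrac12\,x\,\partial_x\mu\,.
\end{equation}
The right side is positive by Lemma~\ref{lem:concave}, so we may assume that $\partial_s\mu>0$. Then $\eta>0$ by~\eqref{eq:neg}, and the last factor in~\eqref{eq:pos} is positive. Using $s\eta<b$, and then $b\le(1-a)/2$ and $1-b\ge a/2$, we obtain
\[
\frac{s\,\partial_s\mu}{x^{a-1}\mF}\le ab-(1-b)t\le\tfrac12\,a(1-a-t)\,,
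\]
which is~\eqref{eq:half}.

Now let $A=\log(x'/x)$ and $B=\log(s'/s)\ge0$, and suppose that $A>B/2$. The path $(xe^{A\tau},se^{B\tau})$, $\tau\in[0,1]$, stays in $\mD$. Let $\phi(\tau)$ be the value of $\mu$ along it. At any point $(\tilde x,\tilde s)$ of the path where $\phi\ge0$, inequality~\eqref{eq:half} gives
\[
\phi'=A\,\tilde x\,\partial_x\mu+B\,\tilde s\,\partial_s\mu\le(A-B/2)\,\tilde x\,\partial_x\mu<0\,.
\]
By Lemma~\ref{lem:calc} we get $\mu(x,s)>\mu(x',s')$, contrary to the hypothesis.
\end{proof}

\section{Best responses and proof of Theorem~\ref{thm:exist}}\label{sec:br}

Assumption~\ref{ass} remains in force. A \emph{best response} of player $i$ to $\xb_{-i}$ is a maximizer of $\mV_i(\,\cdot\,;\xb_{-i})$ over the whole of $C_m$. Best responses exist by compactness. The next lemma holds for all exponents.

\begin{lemma}\label{lem:gne}
If $\xb_i$ is a best response and $x_{ij}>0$, then $s_j<\omega_{ij}$. A profile is a GNE if and only if every player uses a best response.
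\end{lemma}
\begin{proof}
Let $x_{ij}>0$. If $s_j>\omega_{ij}$, the player gains by withdrawing $x_{ij}$, and if $s_j=\omega_{ij}$, she gains by halving it. This proves the first statement. Hence all best responses lie in $\vartheta_i(\xb_{-i})$, and so the maximizers over $\vartheta_i(\xb_{-i})$ and over $C_m$ are the same.
\end{proof}

The following first order conditions are analogous to those of~\cite{PPATP}.

\begin{lemma}\label{lem:foc}
Suppose that $(1+\beta)a_i\le1$. Then player $i$ has exactly one best response to each $\xb_{-i}$. A vector $\xb_i\in C_m$ is this best response if and only if there is a multiplier $\lambda_i\ge0$, equal to zero if $\sum_jx_{ij}<1$, such that each $j\in[m]$ satisfies one of the following:
\begin{itemize}
\item[(F1)] $x_{ij}>0$, $s_j<\omega_{ij}$ and $\mu_{ij}(x_{ij},s_j)=\lambda_i$;
\item[(F2)] $x_{ij}=0$ and $s_j\ge\omega_{ij}$;
\item[(F3)] $x_{ij}=0$, $s_j<\omega_{ij}$, $a_i=1$ and $\mF_{ij}(s_j)\le\lambda_i$.
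\end{itemize}
\end{lemma}
\begin{proof}
Let $\xb_i$ be a best response. By Lemma~\ref{lem:gne}, the utility is differentiable in each positive coordinate $x_{ij}$, with derivative $\mu_{ij}(x_{ij},s_j)$. If $\sum_jx_{ij}<1$, these derivatives vanish. Moreover, each zero coordinate satisfies (F2), since otherwise a small investment would be profitable. So $\lambda_i=0$ works. If $\sum_jx_{ij}=1$, the derivatives have a common value $\lambda_i\ge0$. Suppose in this case that $x_{ij}=0$ and $s_j<\omega_{ij}$. Moving $\eps$ from a positive coordinate to the $j$-th one changes the utility by $\eps^{a_i}\mF_{ij}(s_j+\eps)-\lambda_i\eps+o(\eps)$. This cannot be positive, which forces (F3).

Conversely, suppose that the conditions hold. We claim that $x_{ij}$ is the only maximizer on $[0,\infty)$ of
\[
\ell_j(z)=z^{a_i}\mF_{ij}(z+y_{ij})-\lambda_iz\,.
\]
In cases (F2) and (F3) we have $\ell_j(z)<0=\ell_j(0)$ for $z>0$; in case (F3) this uses the first statement of Lemma~\ref{lem:concave}. In case (F1), the third statement of that lemma shows that $\ell_j'>0$ on $(0,x_{ij})$ and $\ell_j'<0$ on $(x_{ij},\omega_{ij}-y_{ij})$, and $\ell_j$ is negative beyond $\omega_{ij}-y_{ij}$. The claim follows. Summing over $j$, we find that every $\zb\in C_m$ other than $\xb_i$ satisfies
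\[
\mV_i(\zb;\xb_{-i})-\mV_i(\xb_i;\xb_{-i})<\lambda_i\sum_j(z_j-x_{ij})\le0\,.
\]
Thus $\xb_i$ is the unique best response.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
By Lemma~\ref{lem:foc}, the best responses define a map from the compact convex set $(C_m)^n$ to itself. The utilities are continuous, so this map has a closed graph and is therefore continuous. By Brouwer's theorem it has a fixed point, which is a GNE by Lemma~\ref{lem:gne}.
\end{proof}

\section{Proof of Theorem~\ref{thm:none}: a game without GNE}\label{sec:none}

Let $b=\beta a$, so that $a+b>1$. We begin with the decision problem that the bold player will face in the limit.

The function $h(z)=(z(3-z))^a$ is increasing and strictly concave on $[0,1]$, with $h'(1)>0$. In particular $h(1)-h(1-x)\ge h'(1)x$. Hence the ratio
\[
\frac{x^{a+b}}{h(1)-h(1-x)}
\]
tends to $0$ as $x\to0$, and it attains its maximum $c_0>0$ over $(0,1]$ at some point $x_0$. The function
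\[
\Delta(y)=(x_0-y)^a\,x_0^b-c_0\big(h(1)-h(1-x_0+y)\big)
\]
is strictly concave on $[0,x_0]$ and vanishes at both endpoints. So there is $\gamma>0$ with $\Delta(y)\ge\gamma y$ on $[0,x_0/2]$. Since $a+b>1$, we can fix $\theta\in(0,x_0/2)$ such that
\begin{equation}\label{eq:theta}
\theta^{a+b}<\min\big\{\gamma\theta/4,\ c_0h'(1)\theta/2\big\}\,.
\end{equation}
Put $c_1=c_0+\theta^{a+b}/h(1)$ and, for $x,y\ge0$ with $x+y\le1$, define
\[
U(x,y)=x^a(x+y)^b-c_1\big(h(1)-h(1-x)\big)\,.
\]

\begin{lemma}\label{lem:limit}
Suppose that either $y=0$ and $x\ge\theta$, or $x+y=\theta$. Then $x$ does not maximize $U(\,\cdot\,,y)$ on $[0,1-y]$.
\end{lemma}
\begin{proof}
In the first case $U(x,0)<0=U(0,0)$, because $c_1>c_0$. In the second case, suppose that $x$ is a maximizer. Then
\[
0=U(0,y)\le U(x,y)\le\theta^{a+b}-c_0h'(1)x\,.
\]
By~\eqref{eq:theta} we get $x<\theta/2$, and so $\theta/2<y\le\theta$. But then
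\[
U(x_0-y,y)\ge\Delta(y)-(c_1-c_0)h(1)\ge\gamma\theta/2-\theta^{a+b}>\theta^{a+b}\ge U(x,y)\,,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:none}]
For an integer $M\ge2$, let $G_M$ be the game in which all exponents equal $a$, $k_1=1$, $k_i=\theta^{-M^2}$ for $i\ge2$, and, on $[0,1]$,
\begin{align*}
r_1(s)&=(s+1/M)^\beta, & p_1(s)&=s^{M^2},\\
r_2(s)&=c_1^{1/a}(3-s), & p_2(s)&=s^M,\\
r_j(s)&=(2-s)/M, & p_j(s)&=s^M\qquad(j\ge3).
\end{align*}
Every CPR satisfies the second condition of Assumption~\ref{ass}. We show that $G_M$ has no GNE when $M$ is large.

Suppose otherwise, and take a convergent sequence of GNEs along which $M\to\infty$. Let $x=\lim x_{11}$ and $y=\lim y_{11}$. By Lemma~\ref{lem:gne} all loads are below $1$, so $x+y\le1$.

Consider first a player $i\ge2$. For large $M$ we have $\mF_{i1}(\theta)\le(\theta+1/M)^b-1<0$, and hence $\omega_{i1}<\theta$. By Lemma~\ref{lem:gne}, either $y=0$ or $x+y\le\theta$. For $j\ge2$ we have $\mF_{ij}(s)\le C-(s/\theta^M)^M$ on $[0,1]$, where $C=\max\{3c_1,1\}$. Thus $\omega_{ij}\le C^{1/M}\theta^M\to0$, and therefore $x_{ij}\to0$ for all $i,j\ge2$.

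We claim that $x+y\ge\theta$. If not, fix $\eps>0$ with $x+y+\eps<\theta$, and let $\xi=\lim x_{21}$. For large $M$, player $2$ can afford to add $\eps$ to the first CPR. Since $\mF_{21}(s)\to s^b$ uniformly on compact subsets of $[0,\theta)$, her gain tends to
\[
(\xi+\eps)^a(x+y+\eps)^b-\xi^a(x+y)^b>0\,,
\]
which is impossible. Hence $(x,y)$ satisfies the hypothesis of Lemma~\ref{lem:limit}.

Now consider player $1$. Her equilibrium utility is at most
\[
x_{11}^a(s_1+1/M)^b+c_1h(1-x_{11})+m(2/M)^a\,,
\]
and this bound tends to $U(x,y)+c_1h(1)$. Fix $z\in(0,1-y)$, and let her switch to $(z,1-z,0,\ldots,0)$. The first two loads then tend to $z+y<1$ and $1-z<1$, so both failure probabilities tend to $0$, and her utility tends to $U(z,y)+c_1h(1)$. It follows that $U(z,y)\le U(x,y)$ for all $z\in(0,1-y)$, and by continuity for all $z\in[0,1-y]$. This contradicts Lemma~\ref{lem:limit}.
\end{proof}

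\section{Proof of Theorem~\ref{thm:unique}: uniqueness of GNE}\label{sec:unique}

Assume the hypotheses of Theorem~\ref{thm:unique}. A GNE exists by Theorem~\ref{thm:exist}. Let $\xb$ and $\xb'$ be GNEs, with loads $s_j,s_j'$ and with multipliers $\lambda_i,\lambda_i'$ as in Lemma~\ref{lem:foc}.

\begin{lemma}\label{lem:hellinger}
Let $s_j\le s_j'$, and let $I$ be a set of players such that $\lambda_i\le\lambda_i'$ for all $i\in I$. Then
\begin{equation}\label{eq:hellinger}
\sum_{i\in I}(x'_{ij}-x_{ij})+\sum_{i\notin I}(x_{ij}-x'_{ij})\le-\Big(\sqrt{s_j'}-\sqrt{s_j}\Big)^2\,.
\end{equation}
If $s_j=s_j'$, then moreover $x_{ij}'\le x_{ij}$ for all $i\in I$.
\end{lemma}
\begin{proof}
Let $i\in I$ and $x_{ij}'>0$. Then $s_j\le s_j'<\omega_{ij}$, so (F2) fails at $\xb$. If (F3) held at $\xb$, the first statement of Lemma~\ref{lem:concave} would give
\[
\lambda_i'=\mF_{ij}(s_j')+x_{ij}'\mF_{ij}'(s_j')<\mF_{ij}(s_j)\le\lambda_i\,,
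\]
which is false. So (F1) holds at $\xb$. In particular $s_j>0$, and Lemma~\ref{lem:sqrt} gives $x_{ij}'\le x_{ij}\sqrt{s_j'/s_j}$. This proves the last statement of the lemma. It also shows that
\[
\sum_{i\in I}(x_{ij}'-x_{ij})\le\sqrt{s_js_j'}-s_j\,.
\]
Indeed, both sides vanish if $s_j=0$, and otherwise we use $\sum_{i\in I}x_{ij}\le s_j$. The left side of~\eqref{eq:hellinger} equals $2\sum_{i\in I}(x_{ij}'-x_{ij})-(s_j'-s_j)$, so it is at most $2\sqrt{s_js_j'}-s_j-s_j'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Let $\sigma_i=\sum_jx_{ij}$ and $\sigma_i'=\sum_jx_{ij}'$, and set
\[
I=\{i\in[n]:\lambda_i\le\lambda_i'\text{ and }\sigma_i\le\sigma_i'\}\,.
\]
If $\lambda_i>\lambda_i'$ then $\sigma_i=1$, and if $\sigma_i>\sigma_i'$ then $\lambda_i'=0$. Hence every $i\notin I$ satisfies both $\lambda_i\ge\lambda_i'$ and $\sigma_i\ge\sigma_i'$.

Inequality~\eqref{eq:hellinger} is unchanged when we exchange $\xb$ with $\xb'$ and $I$ with its complement. By Lemma~\ref{lem:hellinger} it therefore holds for every $j$, whichever of $s_j,s_j'$ is larger. Summing over $j$ gives
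\[
0\le\sum_{i\in[n]}|\sigma_i'-\sigma_i|\le-\sum_{j\in[m]}\Big(\sqrt{s_j'}-\sqrt{s_j}\Big)^2\,,
\]
so $s_j=s_j'$ for all $j$. For $i\in I$, the last statement of Lemma~\ref{lem:hellinger} now gives $x_{ij}'\le x_{ij}$ for all $j$. As $\sigma_i'\ge\sigma_i$, we conclude that $\xb_i'=\xb_i$. The same argument, with $\xb$ and $\xb'$ exchanged, applies to $i\notin I$.
\end{proof}

\section{An auxiliary system}\label{sec:aux}

The building block for Theorem~\ref{thm:many} has three \emph{groups} of identical players and three \emph{kinds} of identical CPRs. In this section and the next, $i$ denotes a group and $j$ a kind. Here we study the first order conditions of the block in rescaled variables.

Fix $\beta\in(0,1]$ and exponents $a_1,a_2,a_3$ such that, with $c(\cdot)$ as in~\eqref{eq:c},
\begin{equation}\label{eq:range}
\frac{1}{1+2\beta}<a_i<\frac1{1+\beta}\quad\text{ and }\quad1<c(a_i)<\sqrt2\,.
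\end{equation}
Put $b_i=\beta a_i$. Given an integer $N\ge2$, the groups have sizes $N_1=1$, $N_2=N+N^2$ and $N_3=N^3+N^4$. The total investment of group $i$ in the CPRs of kind $j$ is the entry $X_{ij}$ of the matrix
\[
X=\begin{pmatrix}u&0&1-u\\ v&N_2-v&0\\ 0&w&N_3-w\end{pmatrix},
\]
whose column sums we denote by $S_1,S_2,S_3$. We call $(i,j)$ a \emph{used pair} if it is not one of $(1,2),(2,3),(3,1)$. The variables $(u,v,w)$ will stay near the \emph{base point} $(\frac12,N,N^3)$, at which
\[
X_{11}=X_{13}=\tfrac12,\quad X_{21}=N,\quad X_{22}=N^2,\quad X_{32}=N^3,\quad X_{33}=N^4\,.
\]
These scales produce the cycle described in the outline. When group~1 moves into kind~1, group~2 follows and leaves kind~2. Group~3 then leaves kind~2 as well and moves to kind~3, from which it displaces group~1.

Let $\beta_1=\beta_2=\beta$ and $\beta_3=0$. Let $P_1(S)=P_2(S)=S$, and let $P_3$ be a function to be determined. For each used pair define
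\begin{align}
f_{ij}(S)&=(1+S)^{\beta_ja_i}\big(1-\pi_jP_j(S)\big)-\kappa_{ij}P_j(S)\,,\label{eq:f}\\
\Psi_{ij}&=X_{ij}^{a_i-1}\Big(a_if_{ij}(S_j)+\frac{X_{ij}}{N_i}f_{ij}'(S_j)\Big)\,.\nonumber
\end{align}
Here $\kappa_{13}=1$, and the other coefficients are entries of a parameter vector
\[
\eps=(\pi_1,\pi_2,\pi_3,\kappa_{11},\kappa_{21},\kappa_{22},\kappa_{32},\kappa_{33},\zeta_1,\zeta_2,\zeta_3)\in\mathbb{R}^{11}\,.
\]
For $\eps=0$ the quantities $\Psi_{21},\Psi_{22},\Psi_{32},\Psi_{33}$ are positive and do not involve $P_3$. Let $A_2$ and $A_3$ be the values of $\Psi_{22}/\Psi_{21}$ and $\Psi_{33}/\Psi_{32}$ at the base point, for $\eps=0$. The auxiliary system is
\begin{equation}\label{eq:system}
\Psi_{13}=\zeta_1\Psi_{11}\,,\qquad\Psi_{22}=(A_2+\zeta_2)\Psi_{21}\,,\qquad\Psi_{33}=(A_3+\zeta_3)\Psi_{32}\,.
\end{equation}

\begin{lemma}\label{lem:gain}
Let $\eps=0$ and let $N$ be large. Then the linearizations at the base point of the last two equations in~\eqref{eq:system} determine $dv$ and $dw$ as multiples of $du$, and $dw=-g\,du$ for some $g\in(1,2)$.
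\end{lemma}
\begin{proof}
We have $\Psi_{33}=a_3X_{33}^{a_3-1}$. For $(i,j)\in\{(2,1),(2,2),(3,2)\}$ we have
\[
\Psi_{ij}=a_iX_{ij}^{a_i-1}(1+S_j)^{b_i}(1+t_{ij})\,,\quad\text{where}\quad t_{ij}=\frac{\beta X_{ij}}{N_i(1+S_j)}\le\frac1{N_i}\,.
\]
Hence, with $o(1)$ referring to $N\to\infty$,
\[
d\log\Psi_{ij}=\big(a_i-1+o(1)\big)\frac{dX_{ij}}{X_{ij}}+\big(b_i+o(1)\big)\frac{dS_j}{1+S_j}\,.
\]
At the base point $1+S_1=N+\frac32$ and $1+S_2=N^3+N^2+1$. Also $dS_1=du+dv$ and $dS_2=dw-dv$. We multiply the equation $d\log\Psi_{21}=d\log\Psi_{22}$ by $N$, and the equation $d\log\Psi_{32}=d\log\Psi_{33}$ by $N^3$. The coefficients of the resulting linear system converge to those of
\[
(a_2-1)\,dv+b_2(du+dv)=0\,,\qquad(a_3-1)\,dw+b_3(dw-dv)=0\,.
\]
Since $a_i+b_i<1$, this limiting system has the unique solution $dv=c(a_2)\,du$, $dw=-c(a_2)c(a_3)\,du$. By~\eqref{eq:range}, $1<c(a_2)c(a_3)<2$.
\end{proof}

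From now on $N$ is fixed as in Lemma~\ref{lem:gain}. We obtain $P_3$ by reading the system as a differential equation. The bounds $1<g<2$ ensure that its solution is convex.

\begin{lemma}\label{lem:curve}
For every $\eps$ sufficiently close to $0$ there exist a convex $C^2$ function $P_3$ on $[0,\infty)$ with $P_3(0)=0$ and $0<P_3'\le1$, a compact interval $J$ of positive length, and a continuous map $S\mapsto(u,v,w)$ on $J$, such that for all $S\in J$:
\begin{enumerate}
\item $S_3=S$, and the system~\eqref{eq:system} holds;
\item $X_{ij}>0$, $f_{ij}(S_j)>0$ and $P_j(S_j)>\frac14$ for all used pairs, and $\Psi_{11},\Psi_{21},\Psi_{32}>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
In~\eqref{eq:system} replace $P_3(S_3)$ and $P_3'(S_3)$ by independent variables $Y$ and $Q$, and add the equation $S_3=S$. This gives four smooth equations in the unknowns $(u,v,w,Q)$, with parameters $(S,Y,\eps)$. For $\eps=0$ the first equation is, up to a positive factor,
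\begin{equation}\label{eq:Q}
a_1(1-Y)-(1-u)Q=0\,.
\end{equation}
Let $S_0=N^4+\frac12$. The base point, together with $Q=a_1$, is a solution for the parameters $(S_0,\frac12,0)$.

The Jacobian with respect to the unknowns is non-singular at this solution. Indeed, by Lemma~\ref{lem:gain}, a vector in its kernel satisfies $0=dS_3=-du-dw=(g-1)\,du$. Hence $du=dv=dw=0$, and then $dQ=0$ by~\eqref{eq:Q}. The implicit function theorem therefore gives $u,v,w,Q$ as smooth functions of $(S,Y,\eps)$ near $(S_0,\frac12,0)$. At that point, Lemma~\ref{lem:gain} also shows that $\partial_Yu=0$ and $\partial_Su=1/(g-1)>1$. Differentiating~\eqref{eq:Q} there, we obtain
\[
\partial_SQ+Q\,\partial_YQ=2a_1\Big(\frac1{g-1}-a_1\Big)>0\,.
\]
Since $\frac13<a_1<1$, continuity shows that for all small $\eps$ we have
\begin{equation}\label{eq:open}
\partial_SQ+Q\,\partial_YQ>0\quad\text{ and }\quad\frac1{2S_0}<Q<1\quad\text{ at }(S_0,\tfrac12,\eps)\,.
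\end{equation}

Fix such an $\eps$, and let $P$ be the local solution of
\[
P'(S)=Q(S,P(S),\eps)\,,\qquad P(S_0)=\tfrac12\,.
\]
By~\eqref{eq:open}, we have $P''>0$ and $0<P'<1$ near $S_0$. Let $J$ be a short compact interval centred at $S_0$, and consider the non-decreasing $C^1$ functions $\varphi:[0,\infty)\to(0,1]$ that agree with $P'$ on $J$. They form a convex set. If $J$ is short enough, this set contains a function with $\int_0^{S_0}\varphi<\frac12$, obtained by letting $\varphi$ be very small until just before $J$. As $S_0P'(S_0)>\frac12$, it also contains one with $\int_0^{S_0}\varphi>\frac12$, obtained by letting $\varphi$ be nearly constant before $J$. Hence it contains one with $\int_0^{S_0}\varphi=\frac12$. For this $\varphi$ put $P_3(S)=\int_0^S\varphi$.

Then $P_3$ has the required properties, and $P_3=P$ and $P_3'=P'$ on $J$. Evaluating $(u,v,w)$ at $(S,P(S),\eps)$ gives the first statement. The inequalities in the second statement hold at $(S_0,\frac12,0)$, so they persist when $\eps$ is small and $J$ is short.
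\end{proof}

\section{Proof of Theorem~\ref{thm:many}: a continuum of GNEs}\label{sec:many}

We must realize the auxiliary system by a game. The difficulty is that every player has access to every CPR, and that players differ only in $a_i$ and $k_i$. We use the fact that multiplying a rate of return by $\rho$ divides the relative weight of losses by $\rho^{a_i}$. If $\rho$ is very large or very small, a slight difference in exponents decides which group finds the CPR too risky.

The function $c(\cdot)$ is continuous and strictly increasing on $(0,\frac1{1+\beta})$, and it equals $1$ at $\frac1{1+2\beta}$. So there is a non-empty open interval $\Lambda\subset(0,\alpha)$ all of whose points satisfy~\eqref{eq:range}. Write $e_i=a_i/(1-a_i)$, and call a triple of exponents from $\Lambda$ \emph{admissible} if
\[
a_2<a_1<a_3\quad\text{ and }\quad e_2+e_3<2e_1\,.
\]
Every open subinterval of $\Lambda$ contains an admissible triple, since we may take $a_1$ close to $a_3$.

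\begin{proof}[Proof of Theorem~\ref{thm:many}]
The first three steps treat one block.

\medskip\noindent\emph{Step 1: the parameters.} Fix an admissible triple, and let $N,A_2,A_3$ be as in Section~\ref{sec:aux}. Put $\delta=\frac14\min\{a_1-a_2,a_3-a_1\}$. Let $Z$ be a large constant, and let $L$ be a parameter tending to infinity. Group $i$ consists of $N_i$ players with exponent $a_i$ and index $k_i$, where
\[
k_1=L^{Z},\qquad k_2=k_3=L^{Z-2\delta}\,.
\]
There are $K_j$ CPRs of kind $j$, described by numbers $\rho_j$ and $\pi_j$, as follows:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
 & j=1&j=2&j=3\\\hline
K_j&\big\lceil A_2^{1/(1-a_2)}L^{1+e_2+e_3}\big\rceil&\big\lceil L^{1+e_3}\big\rceil&\big\lceil A_3^{-1/(1-a_3)}L\big\rceil\\
\rho_j&L^{-1}&1&L\\
\pi_j&L^{-Z-\delta-a_1}&L^{-Z+\delta}&L^{-Z+a_1}
\end{array}
\]
We choose $Z$ so large that $\pi_jK_j\to0$ for each $j$. For all nine pairs $(i,j)$ set
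\[
\kappa_{ij}=k_i\,\pi_j\,\rho_j^{-a_i}\quad\text{ and }\quad\Gamma_{ij}=K_j^{1-a_i}\rho_j^{a_i}\,.
\]
The matrix with entries $\log_L\kappa_{ij}$ is
\[
\begin{pmatrix}
-\delta&\delta&0\\
-3\delta-(a_1-a_2)&-\delta&-2\delta+(a_1-a_2)\\
-3\delta+(a_3-a_1)&-\delta&-2\delta-(a_3-a_1)
\end{pmatrix}.
\]
Thus $\kappa_{13}=1$, $\kappa_{ij}\to0$ for the other five used pairs, and $\kappa_{ij}\to\infty$ for the three unused pairs. Since $(1-a_i)e_i=a_i$, we also have
\[
\frac{\Gamma_{21}}{\Gamma_{22}}\to A_2\,,\qquad\frac{\Gamma_{32}}{\Gamma_{33}}\to A_3\,,\qquad\frac{\Gamma_{11}}{\Gamma_{13}}=O\big(L^{(1-a_1)(e_2+e_3-2e_1)}\big)\to0\,.
\]
Define
\begin{equation}\label{eq:zeta}
\zeta_1=\frac{\Gamma_{11}}{\Gamma_{13}}\,,\qquad\zeta_2=\frac{\Gamma_{21}}{\Gamma_{22}}-A_2\,,\qquad\zeta_3=\frac{\Gamma_{32}}{\Gamma_{33}}-A_3\,.
\end{equation}
The resulting vector $\eps$ tends to $0$. For large $L$, Lemma~\ref{lem:curve} thus provides a function $P_3$, an interval $J$, and a matrix $X$ for each $S\in J$.

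\medskip\noindent\emph{Step 2: the CPRs.} For $s\in[0,1]$, a CPR of kind $j$ has
\[
r_j(s)=\rho_j(1+K_js)^{\beta_j}\,,\qquad p_j(s)=\pi_jP_j(K_js)+\big(1-\pi_jP_j(K_j)\big)\max\{2s-1,0\}^3\,.
\]
For large $L$ we have $\pi_jP_j(K_j)\le\pi_jK_j<1$. Then $p_j$ is $C^2$, convex and strictly increasing, with $p_j(0)=0$ and $p_j(1)=1$. The function $r_j$ is positive and concave, and it satisfies~\eqref{eq:order}. Hence Assumption~\ref{ass} holds. If we use~\eqref{eq:f} to define $f_{ij}$ for all pairs, then
\begin{equation}\label{eq:scale}
\mF_{ij}(s)=\rho_j^{a_i}f_{ij}(K_js)\quad\text{ for }0\le s\le\tfrac12\,.
\end{equation}

\medskip\noindent\emph{Step 3: the equilibria.} Given $S\in J$, let each member of group $i$ invest $X_{ij}/(N_iK_j)$ in each CPR of kind $j$. The $i$-th row of $X$ sums to $N_i$, so every player invests exactly $1$. A CPR of kind $j$ has load $S_j/K_j$. As $S_j\le N_1+N_2+N_3$, this load is below $\frac12$ for large $L$, and~\eqref{eq:scale} applies.

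For an unused pair, Lemma~\ref{lem:curve} gives
\begin{equation}\label{eq:excluded}
f_{ij}(S_j)\le1+N_1+N_2+N_3-\kappa_{ij}/4\,,
\end{equation}
which is negative for large $L$. So (F2) holds for such pairs. For a used pair, the investment and the effective rate of return are positive, and by~\eqref{eq:scale} the marginal utility is
\[
\mu_{ij}\Big(\frac{X_{ij}}{N_iK_j},\frac{S_j}{K_j}\Big)=N_i^{1-a_i}\,\Gamma_{ij}\Psi_{ij}\,.
\]
By~\eqref{eq:system} and~\eqref{eq:zeta},
\[
\Gamma_{13}\Psi_{13}=\Gamma_{11}\Psi_{11}>0\,,\qquad\Gamma_{22}\Psi_{22}=\Gamma_{21}\Psi_{21}>0\,,\qquad\Gamma_{33}\Psi_{33}=\Gamma_{32}\Psi_{32}>0\,.
\]
Thus each player has the same positive marginal utility on all the CPRs that she uses, which is (F1). Since $(1+\beta)a_i<1$, Lemmas~\ref{lem:foc} and~\ref{lem:gne} show that the profile is a GNE, for every $S\in J$.

\medskip\noindent\emph{Step 4: several blocks.} Choose distinct points $\alpha_1,\ldots,\alpha_d\in\Lambda$. For each $q\in[d]$ choose an admissible triple whose members are strictly closer to $\alpha_q$ than to any other of these points, and form the corresponding block. All blocks use the same $L$ and $Z$, and we place them in one game. Given a constant $T>0$, we modify Step~1 for block $q$ by multiplying
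\[
\rho_j\ \text{ by }\ L^{2T\alpha_q}\,,\qquad\pi_j\ \text{ by }\ L^{T\alpha_q^2}\,,\qquad k_i\ \text{ by }\ L^{T(2\alpha_qa_i-\alpha_q^2)}\,.
\]
For a group $i$ in block $q$ and a kind $j$ in block $q'$, the number $\kappa_{ij}=k_i\pi_j\rho_j^{-a_i}$ is a power of $L$ whose exponent does not depend on $Z$. The modification adds
\[
T\big((a_i-\alpha_{q'})^2-(a_i-\alpha_q)^2\big)
\]
to this exponent. Within a block, the numbers $\kappa_{ij}$ and the ratios in~\eqref{eq:zeta} are unchanged. For $q\ne q'$ the added term is positive, so we can fix $T$ such that $\kappa_{ij}\to\infty$ for all pairs from different blocks. We then fix $Z$ such that $\pi_jK_j\to0$ for all kinds, and finally take $L$ large.

Steps~2 and~3 now apply within each block. Estimate~\eqref{eq:excluded}, with the group sizes of the block containing $j$, shows that (F2) holds for all pairs from different blocks. We therefore obtain a GNE for each point of the product $J_1\times\cdots\times J_d$ of the intervals belonging to the blocks. This GNE depends continuously on the point, and the point can be read off from the loads of the CPRs of the third kind. By compactness, both $\mN(G)$ and $W(G)$ contain a homeomorphic copy of $[0,1]^d$.

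It remains to arrange that $n\ge m$. Along our family of GNEs, all failure probabilities are bounded away from zero. Add $m$ players with an exponent from $\Lambda$ and with an index so large that all their effective rates of return are negative along the family. By (F2), their best response is to invest nothing, and the other players are unaffected.
\end{proof}

\section{Concluding remarks and open problems}\label{sec:end}

The measure-theoretic part of Theorem~\ref{thm:PPATP} survives beyond both thresholds. It holds under Assumption~\ref{ass} for all exponents and all $n,m$. Indeed, $\mN(G)$ is closed by Lemma~\ref{lem:gne}, and the GNEs with $x_{11}=0$ or $\sum_jx_{1j}=1$ lie in two hyperplanes. Every other GNE satisfies $-x_{11}\,\eta_{11}(x_{11}+y_{11})=a_1$. By Lemma~\ref{lem:F}, this equation has at most one solution $x_{11}$ for each $y_{11}$, so Fubini's theorem applies. Theorem~\ref{thm:many} shows that, above the uniqueness threshold, ``measure zero'' cannot be strengthened to any bound on the dimension that is independent of the size of the game.

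The threshold for existence is sharp even when all players have the same exponent and $n=m=2$. We have not proved the corresponding statements for uniqueness, and two questions remain.

\begin{problem}
Let $\beta>0$. For which $a$ does every game that satisfies Assumption~\ref{ass}, and has all exponents equal to $a$, admit a unique GNE?
\end{problem}

By Theorems~\ref{thm:unique} and~\ref{thm:none}, this is so when $a\le\frac1{1+2\beta}$ and is not so when $a>\frac1{1+\beta}$. The construction of Section~\ref{sec:many} does not cover the values in between, because it relies on unequal exponents to keep each group away from one kind of CPR.

\begin{problem}
How many players and CPRs does a game in $\mG(\alpha,\beta)$ need in order to have two GNEs, as $\alpha$ decreases to $\frac1{1+2\beta}$?
\end{problem}

\begin{thebibliography}{9}

\bibitem{AAL} T.~Allen, C.~Arkolakis and X.~Li. On the equilibrium properties of spatial models. \emph{American Economic Review: Insights} 6 (2024) 472--489.

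\bibitem{Ghosh} A.~Ghosh. Continuous best-response dynamics in concave games. arXiv:2612.39751, 2026.

\bibitem{HGS} A.~R.~Hota, S.~Garg and S.~Sundaram. Fragility of the commons under prospect-theoretic risk attitudes. \emph{Games and Economic Behavior} 98 (2016) 135--164.

\bibitem{HS} A.~R.~Hota and S.~Sundaram. Controlling human utilization of failure-prone systems via taxes. arXiv:1802.09490, 2018.

\bibitem{KT} D.~Kahneman and A.~Tversky. Prospect theory: an analysis of decision under risk. \emph{Econometrica} 47 (1979) 263--291.

\bibitem{ORS} A.~Orda, R.~Rom and N.~Shimkin. Competitive routing in multiuser communication networks. \emph{IEEE/ACM Transactions on Networking} 1 (1993) 510--521.

\bibitem{PPATP} C.~Pelekis, P.~Promponas, J.~Alvarado, E.~E.~Tsiropoulou and S.~Papavassiliou. A Fragile multi-CPR Game. arXiv:2102.12820, 2021.

\bibitem{TK} A.~Tversky and D.~Kahneman. Advances in prospect theory: cumulative representation of uncertainty. \emph{Journal of Risk and Uncertainty} 5 (1992) 297--323.

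\end{thebibliography}

\end{document}
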